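# Parsimony from Depth: An Exponential Depth Hierarchy for Monotone Deep Cognitive Diagnostic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep Cognitive Diagnostic Models (DeepCDMs) rest on the premise that additional latent layers save parameters. We prove that, among monotone models, a single layer can save exponentially many, and that this happens at every depth. Fix $\varepsilon<1/2$. For every $D\ge2$ and every test length $J\ge C_\varepsilon^D$, we give a strictly identifiable DeepCDM with $D$ latent layers, positive logistic main effects, and at most $3J$ parameters. Any monotone DeepCDM with fewer layers needs $\exp(J^{\Omega(1/D)})$ parameters to approximate its response distribution within total variation distance $\varepsilon$. The shallower model may have arbitrary widths and $\mathbf Q$-matrices, unbounded coefficients, and any mix of monotone DINA, DINO, main-effect and all-effect components. The lower bound extends to monotone networks with continuous latent variables, and it gives a depth hierarchy for sigmoid belief networks with nonnegative weights. The main tool is a reduction that turns a monotone model generating a distribution into a circuit of the same depth computing a function. The results are asymptotic and do not cover negative effects below the deepest layer.

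**Keywords**: Cognitive Diagnostic Model; Deep generative model; Depth hierarchy; Monotonicity; Parsimony; Sigmoid belief network.

## 1 Introduction

Cognitive Diagnostic Models (CDMs) explain item responses through binary latent skills. Gu (2024) stacked several such models to form DeepCDMs, and argued that the resulting family is identifiable, interpretable and parsimonious. Identifiability is established there, and related theory appears in Gu and Dunson (2023) and Lee and Gu (2025).

The case for parsimony is less complete. It compares the parameter count of a DeepCDM with that of a saturated attribute model. This leaves open whether the savings come from depth. A model with two latent layers, different attributes and different $\mathbf Q$-matrices might reproduce the responses of any deeper model at a similar cost. Identifiability does not exclude this, because it concerns exact equality of distributions within a specified family.

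Three questions follow. Can a DeepCDM be far smaller than every shallower model that fits it approximately? Does this advantage recur with each new layer? Can it occur within the shrinking architectures that guarantee identifiability? We answer all three affirmatively for *monotone* models, in which mastering a parent skill never lowers the chance of mastering a child skill or answering an item correctly.

*First*, we prove a hierarchy between consecutive depths. For each $D\ge2$ and all sufficiently long tests, some identifiable DeepCDM with $D$ latent layers and linearly many parameters stays at total variation distance nearly $1/2$ or more from every shallower monotone DeepCDM with at most $\exp(J^{1/(4000D)})$ parameters. The separation remains superpolynomial for $D$ up to a constant multiple of $\log J/\log\log J$.

*Second*, we show that the lower bound is not an artifact of binary attributes or of a particular link function. It holds for monotone networks with continuous traits, polytomous attributes and edges that skip layers.

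*Third*, we develop a method for transferring lower bounds on computing functions to lower bounds on generating distributions with monotone models. Its central step extracts, from any monotone model with variable items and a concentrated total score, independent binary switches that act on individual items. This step needs no control over how the model behaves on an event of probability almost $1/2$.

Section 2 reviews earlier work and defines the models. Section 3 states the results, gives the construction and explains the proof. Section 4 discusses limitations. Complete proofs are in the Supplement.

## 2 Monotone Deep Latent Variable Models

### 2.1 Existing Results on the Benefits of Depth

Most depth separations concern functions. Examples for neural networks include Eldan and Shamir (2016), Telgarsky (2016), and the exponential ReLU hierarchy of Safran (2026). Rossman et al. (2015) prove an average-case hierarchy for AND/OR circuits using random projections. Mikulincer and Reichman (2022) study size and depth under nonnegative weights.

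The closest earlier result is due to Yao (1989) and Håstad and Goldmann (1991). They show that certain read-once formulas need exponentially large monotone threshold circuits when one layer is removed. Liu et al. (2026) apply this to prerequisite structures in knowledge tracing. Our Lemma S.1 adapts the Håstad–Goldmann argument.

These results do not bound the size of a generative model. A circuit must handle an input that is given to it, whereas a generative model produces inputs and outputs together. The second task can be much easier (Viola, 2012), as Example 3 below illustrates.

For distributions, deep sigmoid belief networks are universal (Sutskever and Hinton, 2008; Smirnov, 2026). Martens and Medabalimi (2014) give a depth hierarchy for decomposable and complete sum-product networks. They note that an analogue for sigmoid belief networks is believed but unproved. We prove it for nonnegative weights. We know of no earlier exponential separation, at every depth and in total variation, for DeepCDMs or for such belief networks.

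### 2.2 The Framework

Write $[J]=\{1,\dots,J\}$ and $\sigma(t)=1/(1+e^{-t})$. Let $\mathrm{TV}(P,\widetilde P)=\sup_E|P(E)-\widetilde P(E)|$.

A DeepCDM with $D$ latent layers is a Markov chain
$$\mathbf A^{(D)}\to\cdots\to\mathbf A^{(1)}\to\mathbf A^{(0)}=\mathbf R\in\{0,1\}^J .$$
The deepest layer has an unrestricted distribution on $B$ classes. In the ladder-shaped case these are the $B=2^{K_D}$ patterns of $K_D$ binary attributes. Given $\mathbf A^{(d)}$, the $K_{d-1}$ binary entries of $\mathbf A^{(d-1)}$ are independent, and their parents are recorded in $\mathbf Q^{(d)}$. Each entry follows one of three types of model.

- **DINA or DINO.** The success probability takes two values, according to whether all parents (DINA) or at least one parent (DINO) are mastered. There are two parameters.
- **Main-effect.** The success probability is a link function applied to an affine function of the $r$ parents. There are $r+1$ parameters. A *DeepLLM* uses the link $\sigma$ throughout.
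- **All-effect.** Each pattern of the $r$ parents has its own probability. There are $2^r$ parameters.

We call a DeepCDM *monotone* if, in layers $0,\dots,D-2$, every success probability is nondecreasing in each parent. For main-effect components we take this to mean a nondecreasing link and nonnegative slopes. Intercepts are unrestricted, and so is the dependence of layer $D-1$ on the deepest layer.

Our lower bound applies to a larger class.

**Definition 1** (Monotone latent network)**.** *A monotone latent network of height $h$ has a class variable $\Gamma\in[B]$ with an arbitrary distribution, and finitely many real variables $A_v$, each with a level in $\{0,\dots,h\}$. Given $\Gamma=c$,*
$$A_v=\varphi_{v,c}(L_{v,c,1},\dots,L_{v,c,r_v},U_v).\tag{1}$$
*The $U_v$ are uniform on $(0,1)$ and independent of each other and of $\Gamma$. Each $L_{v,c,j}$ is a nonnegative linear combination of variables of lower level, and $r_v=0$ at level zero. Each $\varphi_{v,c}:\mathbb R^{r_v}\times(0,1)\to\mathbb R$ is measurable and nondecreasing in every argument. The responses are $J$ of the variables, and their functions $\varphi_{v,c}$ take values in $\{0,1\}$. The size of the network is $B+\sum_v2^{r_v}$.*

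### 2.3 Specific Examples

**Example 1** (Monotone DeepCDMs)**.** Consider a monotone DeepCDM with $D'$ latent layers. Take $\Gamma=\mathbf A^{(D')}$ and give layer $d$ the level $D'-1-d$. A binary variable with success probability $p$ can be written as $\mathbb 1(U_v>1-p)$.

Above level zero, DINA, DINO and main-effect components need one linear form, or none if they have no parents. An all-effect component needs one form per parent. A monotone probability table extends to all real arguments by taking the maximum over table entries below the argument, with value zero if there are none. Hence the model is a monotone latent network of height $D'-1$, and its size is at most its number of parameters plus one.

**Example 2** (Continuous traits and belief networks)**.** Take the higher-order CDM of de la Torre and Douglas (2004) with any number of independent traits, nonnegative loadings and monotone items. It is a monotone latent network of height two.

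A sigmoid belief network (Neal, 1992) with $h$ hidden layers, nonnegative weights and independent deepest units has height $h$. Its size is at most one more than twice its number of units.

## 3 Depth Hierarchy Theory of DeepCDMs

### 3.1 Exponential Separation Between Consecutive Depths

Condition (S) of Gu (2024) requires each $\mathbf Q^{(d)}$ to contain three disjoint copies of $\mathbf I_{K_d}$ among its rows. By Theorem 2 of that paper, a DeepCDM satisfying (S), with positive deepest proportions, is strictly identifiable.

**Theorem 1** (Monotone DeepCDMs)**.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ with the following property. For all $D\ge2$ and $J\ge C_\varepsilon^D$, there is a ladder-shaped DeepLLM with $D$ latent layers, $J$ items and response distribution $P$ such that:*

*(a) it satisfies (S), all its slopes and deepest proportions are positive, and it has at most $3J$ parameters;*

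*(b) every monotone DeepCDM with fewer than $D$ latent layers whose response distribution $\widetilde P$ satisfies $\mathrm{TV}(P,\widetilde P)\le\varepsilon$ has more than $\exp(J^{1/(4000D)})$ parameters.*

The competitor in (b) need not be identifiable, sparse or shrinking. Its attributes need not be related to those of the deep model.

**Remark 1.** For large $J$, the bound is at least $J^{\log J}$ whenever $2\le D\le\log J/(8000\log\log J)$. Condition (S) permits only $D\le\log_3J$. The separation therefore covers the depths allowed by (S), up to a factor of order $\log\log J$.

The next proposition shows that, for this model, the order $1/D$ in the exponent cannot be improved.

**Proposition 1.** *Let $D\ge3$, and let $P$ be the distribution constructed for Theorem 1. Some monotone DeepCDM with $D-1$ latent layers and at most $4J\cdot2^{J^{1/D}}$ parameters is within total variation distance $3/J$ of $P$.*

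### 3.2 Separation from General Monotone Networks

**Theorem 2** (Monotone latent networks)**.** *The model in Theorem 1 can be chosen so that every monotone latent network of height at most $D-2$ with $\mathrm{TV}(P,\widetilde P)\le\varepsilon$ has size greater than $3\exp(J^{1/(4000D)})$.*

Thus neither continuous variables nor other monotone links can replace the missing layer. For $D\ge4$, the bound applies in particular to the higher-order CDMs in Example 2.

**Corollary 1** (Sigmoid belief networks)**.** *Let $\varepsilon\in(0,1/2)$, $k\ge2$ and $J\ge C_\varepsilon^{k+1}$. Consider sigmoid belief networks with $J$ visible units, nonnegative weights and independent deepest units. One such network has $k$ hidden layers and at most $3J$ parameters, while any such network with fewer hidden layers needs more than $\exp(J^{1/(4000(k+1))})$ units to approximate it within total variation distance $\varepsilon$.*

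### 3.3 The Separating DeepLLM

Put $k=D-1$. For an integer $s$, define
$$w=2s^{40}+1,\qquad n=w^k,\qquad m=n^{16},\qquad T=m^5,\tag{2}$$
and take the largest $s$ with $n^{83}\le J$. Let $f:\{0,1\}^n\to\{0,1\}$ be *recursive majority*. It is computed by a complete $w$-ary tree of depth $k$ with a majority vote at each internal node. Let $I_1,\dots,I_T$ be the ordered $n$-tuples from $[m]$ supplied by Lemma S.3.

1. Layer $D$ has two attributes, with uniform proportions.
2. Layer $k$ has $m$ *basic attributes*. Each deepest attribute is the only parent of half of them. A basic attribute whose parent has value $a$ has success probability $\sigma((a-1/2)/m^2)$.
3. For each $\ell\in[T]$, attach a separate majority tree to the basic attributes in $I_\ell$. Its internal nodes occupy layers $k-1,\dots,0$. Its output is an item $Y_\ell$.
4. Give every variable in layers $k,\dots,1$, including those created in this step, three *copies* in the next layer. A copy has that variable as its only parent. Add further copies of a layer-one variable until there are $J$ items.

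A copy or majority node with parent values $a_1,\dots,a_r$, where $r\in\{1,w\}$, has success probability
$$\sigma\Big(2\log J\cdot\Big(2\sum_{j=1}^ra_j-r\Big)\Big).\tag{3}$$
For each $i\in[m]$, choose an item $X_i$ that descends from basic attribute $i$ through copies only. Up to a vanishing total variation error, $X$ is uniform and $Y_\ell=f(X_{I_\ell})$ for every $\ell$.

The depth needed to compute $f$ does not by itself make such a distribution hard to generate.

**Example 3.** With signed weights, $(X,f(X))$ can be generated in constant depth for every $k$. Draw a fair output bit. At each tree node, draw fair bits $\xi_1,\dots,\xi_w$. If the node has value $b$, give its $j$th input the value $b\oplus\xi_j\oplus\mathrm{Maj}(\xi)$. This produces the correct distribution. Each leaf is a parity of $2k+1$ bits that are available after one majority layer, and two further signed threshold layers compute these parities. This adapts the parity example discussed by Viola (2012).

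Our proof shows that monotonicity rules out such shortcuts. Suppose a shallow monotone model fits $P$. With probability above $1/2$, its total score $\sum_iX_i$ lies in a narrow interval, although the individual items vary. Since effects cannot cancel, different items must draw part of their variation from different sources of noise.

We turn these sources into independent switches, one for each $X_i$. A monotone function is insensitive to most switches. On a typical tuple $I_\ell$, each item therefore either follows its own switch or stays fixed. The part of the model that generates $Y_\ell$ then *computes* a restriction of $f$ on most inputs, which is impossible with fewer than $k$ layers and small size.

## 4 Discussion

Among monotone models, no fixed number of latent layers can efficiently replace all deeper DeepCDMs. This holds even when the deep model is identifiable and a constant approximation error is allowed.

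The result has three limitations. First, it is an asymptotic existence theorem. The constants are far from practical test lengths, the tuples are chosen by a probabilistic argument, and the slopes in (3) grow as $\log J$. It does not say that a particular assessment needs many layers.

Second, the proof depends on monotonicity. For DINA and logistic layers, this is the constraint already used in the samplers of Gu (2024). For all-effect layers we need the whole probability table to be monotone, which is stronger than positivity of the main effects. Competitors with signed effects below the deepest layer are not covered.

Third, we do not determine whether the range $\varepsilon<1/2$ can be enlarged. It would also be useful to know whether the hierarchy persists when all slipping and guessing probabilities in the deep model are bounded away from zero.

# Supplement

Section S.1 proves that restrictions of $f$ are hard to compute. Section S.2 constructs the switches. Section S.3 proves the main results.

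We use the quantities in (2) and assume that $s$ exceeds a constant $s_0(\varepsilon)$. Taking $C_\varepsilon=(2s_0^{40}+1)^{83}$ ensures this. All estimates, including $o(1)$ terms as $s\to\infty$, are uniform in $k\ge1$.

## S.1 Lower Bounds for Computing Recursive Majority

A *circuit* is a collection of at most $2^{s/2}$ real-valued functions of Boolean inputs, called nodes, arranged as follows.

- A node $F$ has depth zero if every indicator $\mathbb 1(F\ge\theta)$ is constant or an OR of inputs.
- A node has depth at most $d\ge1$ if it is a nondecreasing function, defined on $\mathbb R^r$, of $r\le s$ nonnegative linear combinations of nodes of depth at most $d-1$.

Let $\mathcal C_d$ consist of all indicators $\mathbb 1(F\ge\theta)$, where $F$ is a node of depth at most $d$ in some circuit. A *projection* replaces each input by a constant or by an unnegated variable. The functions in $\mathcal C_d$ are nondecreasing, and $\mathcal C_d$ is closed under projections.

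The first lemma follows Håstad and Goldmann (1991). We include a proof because we need real-valued nodes with several linear forms.

**Lemma S.1.** *There is a read-once AND/OR formula $\psi$, with all leaves at depth $k$ and fan-in at most $s^8$, and there are random inputs $y^+\in\psi^{-1}(1)$ and $y^-\in\psi^{-1}(0)$, with the following property. For every $g\in\mathcal C_{k-1}$, at least one of*
$$a(g)=\mathbb P(g(y^+)=1),\qquad b(g)=\mathbb P(g(y^-)=0)$$
*is at most $1/2$.*

*Proof.* Put $N=s^4$, $\iota=2^{-s}$ and $\tau=6s^{-2}$. We use two operations on a triple $(\psi,y^+,y^-)$.

The AND operation takes the conjunction of $N$ copies of $\psi$ on disjoint blocks. The new $y^+$ has independent copies of the old $y^+$ in all blocks. The new $y^-$ has the old $y^-$ in a uniformly chosen block and ones elsewhere. Let $g_l$ be $g$ with all inputs outside block $l$ set to one. Monotonicity gives
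$$a(g)\le\prod_la(g_l),\qquad b(g)=\frac1N\sum_lb(g_l).$$
The OR operation is dual. It exchanges $y^+$ with $y^-$ and ones with zeros, so that
$$a(g)=\frac1N\sum_la(g_l),\qquad b(g)\le\prod_lb(g_l).\tag{S.1}$$

We construct, for each $d\ge0$, a formula of depth $d+1$ satisfying one of two properties:

- $(\wedge_d)$: every $g\in\mathcal C_d$ has $a(g)\le\iota$ or $b(g)\le\tau$.
- $(\vee_d)$: every $g\in\mathcal C_d$ has $a(g)\le\tau$ or $b(g)\le\iota$.

The case $d=k-1$ proves the lemma.

For $d=0$, apply AND to a single variable with $y^+=1$ and $y^-=0$. A constant has $a=0$ or $b=0$, and a nonempty OR has $b\le1/N$. Thus $(\wedge_0)$ holds.

Suppose $(\wedge_d)$ holds, and apply OR once. For $g\in\mathcal C_d$, count the blocks with $b(g_l)\le\tau$. According to whether this count is zero, at least $s$, or in between, (S.1) gives one of three types:

1. $a(g)\le\iota$;
2. $b(g)\le\iota$;
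3. $a(g)\le s^{-3}+\iota$ and $b(g)\le\tau$.

Now let $g\in\mathcal C_{d+1}$. Write $g=\phi(L_1,\dots,L_r)$, with $\phi$ Boolean and nondecreasing. Each node feeding these forms has finite range. It is therefore a constant plus a nonnegative combination of its indicators $\mathbb 1(F\ge\theta)\in\mathcal C_d$. Expand every $L_j$ in this way. Let $L_j^*$ be its value when indicators of types 1, 2 and 3 are replaced by $0$, $1$ and $1/2$, respectively.

The indicators of a single node are nested. Hence all type 1 indicators vanish at $y^+$, except with probability at most $2^{s/2}\iota$. By Markov's inequality, more than half of the type 3 weight in a given form is active at $y^+$ with probability at most $2(s^{-3}+\iota)$. Outside these events, $L_j(y^+)\le L_j^*$ for all $j$. So if $\phi(L^*)=0$, then
$$a(g)\le2^{-s/2}+2s(s^{-3}+\iota)\le3s^{-2}.$$
If $\phi(L^*)=1$, the same argument for the indicators that are inactive at $y^-$ gives
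$$b(g)\le2^{-s/2}+2s\tau\le1/2.$$

Apply OR a second time, and let $g\in\mathcal C_{d+1}$. If at least $s$ blocks have $b(g_l)\le1/2$, then $b(g)\le\iota$. Otherwise $a(g)\le3s^{-2}+s^{-3}\le\tau$. Thus $(\vee_{d+1})$ holds. The two OR operations merge into one level of fan-in $N^2=s^8$.

Dually, two AND operations turn $(\vee_d)$ into $(\wedge_{d+1})$. □

For a *pattern* $\rho\in\{0,1,*\}^n$ and $u\in\{0,1\}^n$, let $\rho[u]$ be obtained by replacing each star with the corresponding entry of $u$. Call $\rho$ *hard* if, for uniform $u$,
$$\mathbb P\big(g(u)\ne f(\rho[u])\big)>1/w\qquad\text{for every }g\in\mathcal C_{k-1}.$$
Under the distribution $\nu_p$, the entries of $\rho$ are independent. Each is a star with probability $p$ and a fair bit otherwise.

**Lemma S.2.** *If $p\ge w^{-1/2}$, then $\nu_p(\rho\text{ is hard})\ge1/w$.*

*Proof.* Suppose not. For each pattern that is not hard, choose $g_\rho\in\mathcal C_{k-1}$ with error at most $1/w$. By fixing its other inputs at their best values, we may assume that $g_\rho$ reads only starred coordinates.

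Let $\nu$ be the law of $(\rho,\xi)$, where $\rho\sim\nu_p$ and $\xi=\rho[u]$. Under $\nu$, the vector $\xi$ is uniform and independent of the star positions. The event
$$E=\{\rho\text{ is hard, or }g_\rho(\xi)\ne f(\xi)\}$$
has $\nu(E)\le2/w$.

*Planting the formula.* Given an input $y$ of $\psi$, we embed $\psi$ in the majority tree recursively. At a gate with $q\le s^8$ inputs, order the $w$ subtrees of the corresponding majority node uniformly at random.

- Plant the $q$ subformulas in the first $q$ subtrees.
- Draw the next $(w-1)/2$ subtrees for an OR gate, or the next $(w+1)/2-q$ for an AND gate, from $\nu$ conditioned on subtree value one.
- Draw the remaining subtrees from $\nu$ conditioned on value zero.

All draws are independent. A planted leaf is a star whose value is the corresponding entry of $y$. The resulting pattern $\rho$ does not depend on $y$. The map $y\mapsto\xi(y)$ is a projection, and $f(\xi(y))=\psi(y)$.

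*A second moment bound.* Fix $y$. For a planted subtree, let $\Lambda$ be the density of its law with respect to $\nu$ conditioned on the same subtree value. We claim that $\mathbb E\Lambda^2\le2\sqrt w$ under that conditional law. At a leaf, $\mathbb E\Lambda^2=1/p\le\sqrt w$.

At an internal node, the planted vector of $w$ input values is uniform among vectors with a fixed number $w_1$ of ones, where $|w_1-w/2|\le q$. Therefore
$$\Lambda=\gamma^{-1}\,\mathbb 1(\text{exactly }w_1\text{ inputs equal one})\,Z,\qquad \gamma=2^{1-w}\binom w{w_1}.$$
Here $Z$ is the average of $\prod_{j=1}^q\Lambda_j(\text{subtree }\kappa(j))$ over all injections $\kappa$ that send each subformula to a subtree with the same value. Since $q=o(\sqrt w)$, Stirling's formula gives $\gamma\ge w^{-1/2}$.

Given their values, the subtrees are independent. Expand $Z^2$ as an average over two independent injections. A subtree used by one injection contributes expectation one. A subtree used by both contributes at most $2\sqrt w$, by induction and Cauchy–Schwarz. Each successive value of the second injection falls in the image of the first with conditional probability at most $q/(w/2-2q)\le4q/w$. Hence
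$$\mathbb E\Lambda^2\le\sqrt w\,\big(1+8q/\sqrt w\big)^q\le\sqrt w\,\exp(8s^{-4})\le2\sqrt w.$$

*Conclusion.* At the root, the density with respect to the unconditioned law $\nu$ has second moment at most $4\sqrt w$. For every $y$, Cauchy–Schwarz bounds the planted probability of $E$ by $(8/\sqrt w)^{1/2}<1/4$.

Averaging over $y^+$ and $y^-$, we find one planting for which
$$\mathbb P(E\text{ holds at }y^+)+\mathbb P(E\text{ holds at }y^-)<1/2.$$
Its pattern is not hard. The function $g(y)=g_\rho(\xi(y))$ lies in $\mathcal C_{k-1}$ and has $a(g)>1/2$ and $b(g)>1/2$. This contradicts Lemma S.1. □

Call $\pi\in\{0,1,*\}^m$ *admissible* if it has at least $m/\sqrt w$ stars, and its numbers of ones and zeros differ by at most $m/n^3$. The next lemma chooses the tuples. Applying one hard function to many overlapping tuples is an idea familiar from Nisan and Wigderson (1994).

**Lemma S.3.** *There are ordered $n$-tuples $I_1,\dots,I_T$, each with distinct entries in $[m]$, such that:*

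*(i) each index lies in at most a fraction $2n/m$ of the tuples, and each pair of distinct indices lies in at most a fraction $2n^2/m^2$;*

*(ii) for every admissible $\pi$, the pattern $\pi_{I_\ell}$ is hard for at least a fraction $1/(2w)$ of the tuples.*

*Proof.* Draw the tuples independently and uniformly. The expected fractions in (i) are at most $n/m$ and $n^2/m^2$.

Let $\pi$ be admissible, with star fraction $p$. By comparison with sampling with replacement, the law of $\pi_{I_\ell}$ is within total variation distance
$$n^2/m+n/(2n^3)\le1/(4w)$$
of $\nu_p$. By Lemma S.2, the expected fraction in (ii) is at least $3/(4w)$.

Each possible violation requires a deviation of at least $n^2/m^2$ from the mean. By Hoeffding's inequality, it has probability at most $\exp(-2Tn^4/m^4)=\exp(-2mn^4)$. A union bound over at most $3^m+m^2$ violations completes the proof. □

## S.2 Extracting Switches from a Monotone Model

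For a Boolean function $g$ of a uniform $x\in\{0,1\}^m$, let $\mathrm{Inf}_j(g)$ be the probability that flipping $x_j$ changes $g$. We use three standard facts.

- Under a product measure, nondecreasing functions have nonnegative covariance (Harris, 1960).
- Suppose one law on a finite partially ordered set gives every nondecreasing function at least as large a mean as another law does. Then the two laws have an ordered coupling (Strassen, 1965).
- Every nondecreasing Boolean function satisfies (O'Donnell, 2014, Chapter 2)
$$\sum_{j=1}^m\mathrm{Inf}_j(g)\le\sqrt m.\tag{S.2}$$

The next lemma is the main new step. It has two antecedents. Talagrand (1996) showed that weakly correlated increasing events have nearly orthogonal influences. The role of probability $1/2$ in our application parallels Seymour's (1973) inequality for incomparable families. Neither result is used in the proof.

**Lemma S.4** (Switches)**.** *Let $z$ consist of $M\le2^{2s}$ independent nondegenerate bits. Let $X_1,\dots,X_m\in\{0,1\}$ and $H\in\{0,1/2,1\}$ be nondecreasing functions of $z$. Put*
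$$G=\{H=1/2\},\qquad X_i^\circ=(X_i-1/2)\mathbb 1_G,\qquad\overline X_i=X_i^\circ+H.$$
*Suppose that $|\sum_iX_i-m/2|\le s\sqrt m$ on $G$, and that for some $\eta>0$,*
$$\Big(\frac1m\sum_i\operatorname{Var}X_i^\circ\Big)^{1/2}\ge(\operatorname{Var}H)^{1/2}+\eta.\tag{S.3}$$
*If $s$ is sufficiently large in terms of $\eta$, there is a projection $z=z(x)$, with $x\in\{0,1\}^m$, after which*
$$\frac1m\sum_{i=1}^m\mathrm{Inf}_i(\overline X_i)\ge s^{-4}.$$

Note that $\overline X_i$ equals $X_i$ on $G$ and equals $H$ elsewhere. It is Boolean and nondecreasing.

*Proof.* **Step 1: A seminorm that measures variance.** Let $v_t=\operatorname{Var}z_t$, and let $\partial_tF=F|_{z_t=1}-F|_{z_t=0}$. Given $\lambda\in(0,1]$, let $W\subseteq[M]$ include each index independently with probability $\lambda$. Put $\lambda_0=1/(sM)$. For a family $e=(e_t)_{t\in[M]}$ of functions of $z$, define
$$\|e\|^2=\int_{\lambda_0}^1\mathbb E\sum_{t\in W}v_t\big(\mathbb E[e_t\mid z_{W^c}]\big)^2\,\frac{d\lambda}\lambda.\tag{S.4}$$
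The outer expectation is over $W$ and $z_{W^c}$. This is a seminorm. Moreover, $\|e\|\le\|e'\|$ whenever $|e_t|\le e'_t$ for all $t$.

Expand $F$ in the orthonormal basis $\prod_{t\in S}(z_t-\mathbb Ez_t)/\sqrt{v_t}$, with coefficients $\widehat F(S)$. For fixed $W$ and $t\in W$,
$$\mathbb E\,v_t\big(\mathbb E[\partial_tF\mid z_{W^c}]\big)^2=\sum_{S:\,S\cap W=\{t\}}\widehat F(S)^2.$$
Since $\mathbb P(|S\cap W|=1)=|S|\lambda(1-\lambda)^{|S|-1}$, integration gives $\|\partial F\|^2=\sum_{S\ne\varnothing}(1-\lambda_0)^{|S|}\widehat F(S)^2$. Therefore
$$(1-1/s)\operatorname{Var}F\le\|\partial F\|^2\le\operatorname{Var}F.\tag{S.5}$$

**Step 2: Variation inside $G$.** Let $e_{i,t}=\partial_tX_i$ when both values of $z_t$ give points of $G$, and let $e_{i,t}=0$ otherwise. These functions are nonnegative, and
$$|\partial_tX_i^\circ|\le e_{i,t}+\partial_tH.$$
Indeed, equality holds if both points lie in $G$. If exactly one does, both sides equal $1/2$. If neither does, the left side is zero.

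Write $e_i=(e_{i,t})_t$. The triangle inequality, (S.3), (S.5) and $\operatorname{Var}X_i^\circ\le1/4$ give
$$\Big(\frac1m\sum_i\|e_i\|^2\Big)^{1/2}\ge\eta-\frac1{2s}\ge\frac\eta2.\tag{S.6}$$

Let $F$ be $\sum_iX_i$ truncated to the interval $[m/2-s\sqrt m,\,m/2+s\sqrt m]$. It is nondecreasing and equals $\sum_iX_i$ on $G$. Thus $0\le\sum_ie_{i,t}\le\partial_tF$, and
$$\Big\|\sum_ie_i\Big\|^2\le\operatorname{Var}F\le s^2m.\tag{S.7}$$

**Step 3: Assigning bits to items.** Put $\bar e_{i,t}=\mathbb E[e_{i,t}\mid z_{W^c}]$. Nonnegativity gives
$$\sum_i\bar e_{i,t}^{\,2}\le\Big(\max_i\bar e_{i,t}\Big)\sum_i\bar e_{i,t}.$$
Apply Cauchy–Schwarz under the measure in (S.4), and use (S.6) and (S.7). This yields
$$\int_{\lambda_0}^1\mathbb E\sum_{t\in W}v_t\max_i\bar e_{i,t}^{\,2}\,\frac{d\lambda}\lambda\ge\frac{(\eta^2m/4)^2}{s^2m}=\frac{\eta^4m}{16s^2}.$$
The total mass of $d\lambda/\lambda$ is $\log(sM)\le2s$. So some choice of $W$ and $z_{W^c}$ satisfies
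$$\sum_{t\in W}v_t\max_i\bar e_{i,t}^{\,2}\ge\frac{\eta^4m}{32s^3}\ge ms^{-4}.$$

Fix this choice, and take all further expectations conditionally on it. Assign each $t\in W$ to an index $i$ attaining the maximum. This partitions $W$ into sets $W_1,\dots,W_m$, some of which may be empty.

Let $q_i=\mathbb E[\overline X_i\mid z_{W_i}]$. This function is nondecreasing and takes values in $[0,1]$. Since $\partial_t\overline X_i\ge e_{i,t}\ge0$, Bessel's inequality gives
$$\sum_i\operatorname{Var}q_i\ge\sum_i\sum_{t\in W_i}v_t\bar e_{i,t}^{\,2}\ge ms^{-4}.\tag{S.8}$$

**Step 4: Building the switches.** Consider the two laws of $z_{W_i}$ with densities $1-(q_i-\mathbb Eq_i)$ and $1+(q_i-\mathbb Eq_i)$. By Harris's inequality and Strassen's theorem, they have a coupling $z^{i,0}\le z^{i,1}$.

Draw these pairs independently over $i$, and set $z_{W_i}=z^{i,x_i}$. For fixed pairs, each bit in $W_i$ equals $0$, $1$ or $x_i$. So this is a projection.

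Averaged over its pair and a fair $x_j$, block $j$ has its original law. Consequently,
$$\mathbb E[\overline X_i\mid x_i=1]-\mathbb E[\overline X_i\mid x_i=0]=2\operatorname{Var}q_i.$$
By monotonicity, the left side is the mean of $\mathrm{Inf}_i(\overline X_i)$ over the pairs. By (S.8), some choice of pairs gives the required projection. □

## S.3 Proofs of the Main Results

*Proof of Theorem 1(a).* Before the extra items are added, $K_k=m$ and $K_{d-1}\le3K_d+Tn$. Hence $K_d\le4^{k-d}Tn\le n^{82}$. In particular, there are at most $J$ items at this stage.

Layers $0,\dots,k$ then contain at most $2n^{82}$ variables, and the majority trees have at most $2Tn$ edges in total. The parameter count is at most $4n^{82}+2Tn+3\le n^{83}\le J$. Each extra item adds two parameters, so the final count is at most $3J$.

Every latent variable is the only parent of at least three variables, which is Condition (S). Positivity of the slopes and proportions is immediate. □

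*Proof of Theorem 2.* Suppose that a monotone latent network has height at most $k-1$, size at most $2^{s/4}$, and $\mathrm{TV}(P,\widetilde P)\le\varepsilon$. We derive a contradiction.

**Step 1: Reduction to independent bits.** The network has at most $2^{s/4}$ variables, including its responses. Divide $(0,1)$ into $2^s$ equal cells. Replace the $U_v$, one at a time, by the midpoints of their cells.

Given the class and the other noise variables, a response is a nondecreasing binary function of $U_v$. It is therefore nonconstant on at most one cell. All replacements together change the response law by at most $2^{s/4}\cdot2^{s/4}\cdot2^{-s}=o(1)$.

Represent the cell index of $U_v$ as $\max\{l:z_{v,l}=1\}$, with value zero if the set is empty. Here $1\le l<2^s$, and the $z_{v,l}$ are independent with $\mathbb P(z_{v,l}=1)=1/(l+1)$. The index is uniform, because it is at most $l$ with probability $\prod_{l<j<2^s}j/(j+1)=(l+1)/2^s$. There are $M\le2^{2s}$ bits in total.

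Within each class, the rounded noise variables and the level-zero variables are nodes of depth zero. Every other variable uses $r_v+1\le s$ linear forms. There are at most $2\cdot2^{s/4}\le2^{s/2}$ nodes. Thus, within each class, every response is a function of $z$ belonging to $\mathcal C_{k-1}$.

**Step 2: A typical event.** We keep only the items $(X,Y)$. Let $P_0$ be the law under which $X$ is uniform and $Y_\ell=F_\ell:=f(X_{I_\ell})$ for all $\ell$.

In the deep model, the basic attributes are within total variation distance $1/m$ of uniform. By (3), each of the at most $2J$ copies and majority nodes errs with probability at most $J^{-2}$. So the law of $(X,Y)$ under $P$ is within $1/m+2/J$ of $P_0$. Its law under the rounded network is within $\varepsilon+o(1)$ of $P_0$.

Define the events
$$G^+=\Big\{\sum_iX_i>\frac m2+s\sqrt m\Big\}\cup\Big\{\frac1T\sum_\ell\max(Y_\ell,F_\ell)>\frac12+n^{-4}\Big\},$$
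$$G^-=\Big\{\sum_iX_i<\frac m2-s\sqrt m\Big\}\cup\Big\{\frac1T\sum_\ell\min(Y_\ell,F_\ell)<\frac12-n^{-4}\Big\}.$$
Let $G$ be the complement of their union. Set $H=1$ on $G^+$, $H=1/2$ on $G$, and $H=0$ elsewhere. Since $G^+$ is increasing and $G^-$ is decreasing, $H$ is nondecreasing. Define $X_i^\circ$ and $\overline X_i$ as in Lemma S.4. Subtracting the two averages shows that
$$\frac1T\sum_\ell\mathbb 1(Y_\ell\ne F_\ell)\le2n^{-4}\qquad\text{on }G.\tag{S.9}$$

Under $P_0$, each $F_\ell$ is a fair bit. By Lemma S.3(i), any tuple meets at most a fraction $2n^2/m$ of the tuples. Hence $T^{-1}\sum_\ell F_\ell$ has variance at most $n^2/m$. Chebyshev's inequality gives $P_0(G)\ge1-s^{-2}-n^{-6}$.

**Step 3: Choosing a class.** Let $\mu_{c,i}\in[-1/2,1/2]$ be the mean of $X_i^\circ$ in class $c$ of the rounded network. Let $G'$ be the subset of $G$ on which
$$\frac1m\sum_i(X_i-1/2-\mu_{c,i})^2\ge\frac14-\frac1s\qquad\text{for every }c\in[B].$$
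Each summand is at least $1/4-2\mu_{c,i}(X_i-1/2)$. Hoeffding's inequality therefore gives $P_0(G\setminus G')\le Be^{-2m/s^2}=o(1)$.

Put $\varepsilon'=(\varepsilon+1/2)/2<1/2$. The rounded network gives $G'$ probability at least $1-\varepsilon'$. The same is then true in at least one class. In that class,
$$\frac1m\sum_i\operatorname{Var}X_i^\circ\ge\Big(\frac14-\frac1s\Big)(1-\varepsilon'),\qquad\operatorname{Var}H\le\frac{\varepsilon'}4.$$
Thus (S.3) holds with $\eta=(\sqrt{1-\varepsilon'}-\sqrt{\varepsilon'})/4>0$.

Apply Lemma S.4 in this class. From now on, all quantities are functions of a uniform $x\in\{0,1\}^m$. Each $Y_\ell$ still belongs to $\mathcal C_{k-1}$, and (S.9) still holds pointwise.

The function $H$ is the average of two nondecreasing Boolean functions. So (S.2) gives
$$\sum_j\mathbb P(\text{flipping }x_j\text{ changes }H)\le2\sqrt m.\tag{S.10}$$

**Step 4: The switches often form an admissible pattern.** Let $h_i(x)$ indicate that flipping $x_i$ changes $\overline X_i$. This indicator does not depend on $x_i$. When $h_i=1$, monotonicity gives $\overline X_i=x_i$. Define $\pi_i(x)=*$ if $h_i(x)=1$, and $\pi_i(x)=\overline X_i(x)$ otherwise.

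The expected fraction of stars is at least $s^{-4}$. If $x\notin G$ and $h_i(x)=1$, then flipping $x_i$ must change $H$. By (S.10), points outside $G$ contribute at most $2/\sqrt m$ to the expected fraction. It follows that
$$\mathbb P\Big(x\in G,\ \frac1m\sum_ih_i\ge\frac{s^{-4}}2\Big)\ge\frac{s^{-4}}2-\frac2{\sqrt m}.\tag{S.11}$$
This gives enough stars, since $s^{-4}/2\ge w^{-1/2}$.

To check the balance condition, put $\chi_i=2x_i-1$. The number of ones minus the number of zeros in $\pi(x)$ is
$$\sum_i(2\overline X_i-1)-\sum_ih_i\chi_i.$$
On $G$, the first sum has absolute value at most $2s\sqrt m\le m/(2n^3)$.

For $i\ne j$, the product $\chi_ih_j$ does not depend on $x_j$. Averaging over $x_j$ gives
$$|\mathbb E(h_i\chi_ih_j\chi_j)|\le\tfrac12\,\mathrm{Inf}_j(h_i)\le\mathrm{Inf}_j(\overline X_i).$$
By (S.2), $\mathbb E(\sum_ih_i\chi_i)^2\le2m^{3/2}$. So the second sum exceeds $m/(2n^3)$ in absolute value with probability at most $8n^6/\sqrt m=8n^{-2}$. Together with (S.11), this gives
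$$\mathbb P\big(x\in G\text{ and }\pi(x)\text{ is admissible}\big)\ge s^{-4}/4.\tag{S.12}$$

**Step 5: The contradiction.** Draw $x$, $\ell\in[T]$ and $u\in\{0,1\}^n$ independently and uniformly. Let $x'$ be $x$ with its coordinates in $I_\ell$ overwritten by $u$. Put $\rho=\pi(x)_{I_\ell}$, and consider
$$E=\{x\in G,\ Y_\ell(x')\ne f(\rho[u])\}.$$
For fixed $x$ and $\ell$, the map $u\mapsto Y_\ell(x')$ belongs to $\mathcal C_{k-1}$. By (S.12), Lemma S.3(ii) and the definition of hardness,
$$\mathbb P(E)\ge\frac{s^{-4}}4\cdot\frac1{2w}\cdot\frac1w\ge w^{-3}.\tag{S.13}$$

On the other hand, $\overline X=X$ on $G$. So $E$ implies one of the following three events.

*(i) $H(x')\ne H(x)$.* Overwrite the coordinates one at a time. Every intermediate point is uniform. By Lemma S.3(i) and (S.10), this event has probability at most $4n/\sqrt m$.

*(ii) $\overline X_{I_\ell}(x')\ne\rho[u]$.* The entry of $\rho[u]$ corresponding to $i\in I_\ell$ is the value of $\overline X_i$ after overwriting $x_i$ alone. Overwrite the other coordinates one at a time. By Lemma S.3(i) and (S.2), this event has probability at most
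$$\frac{2n^2}{m^2}\sum_i\sum_{j\ne i}\mathrm{Inf}_j(\overline X_i)\le\frac{2n^2}{\sqrt m}.$$

*(iii) $x'\in G$ and $Y_\ell(x')\ne F_\ell(x')$.* Given any $\ell$, the point $x'$ is uniform. Hence $x'$ is independent of $\ell$, and (S.9) bounds this probability by $2n^{-4}$.

Since $\sqrt m=n^8$ and $n\ge w$, we obtain $\mathbb P(E)\le3n^{-4}<w^{-3}$. This contradicts (S.13). The size of the network must therefore exceed $2^{s/4}$.

Finally, the maximality of $s$ gives $J<(2(s+1)^{40}+1)^{83k}\le s^{3403k}$. Hence $J^{1/(4000D)}\le s^{0.86}$, and $2^{s/4}\ge3\exp(J^{1/(4000D)})$ for large $s$. □

*Proof of Theorem 1(b) and Corollary 1.* Theorem 1(b) follows from Theorem 2 and Example 1.

For the corollary, take $D=k+1$. Delete the deepest layer and make the basic attributes independent fair bits. This gives a sigmoid belief network with $k$ hidden layers, nonnegative weights and at most $3J$ parameters. Its law of $(X,Y)$ is within $2/J$ of $P_0$. Closeness to $P_0$ is the only property of $P$ used in the proof of Theorem 2, so the same size bound holds. Example 2 converts it into the stated bound on units. □

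*Proof of Proposition 1.* Delete layer one. If no error occurs in layers one and zero, each item is a nondecreasing Boolean function of at most $w^2$ variables in layer two. Make the item an all-effect child of those variables. Give it success probability $1-J^{-2}$ where that function equals one, and $J^{-2}$ elsewhere.

The new model is monotone and has $D-1$ latent layers. Couple it with the original model so that layers $2,\dots,D$ agree. The responses then differ with probability at most $2/J+1/J$.

The parameter count is at most $3J+J2^{w^2}$. Since $w^{83k}\le J$, we have $w^2\le J^{1/D}$, which gives the stated bound. □
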